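# Sharp Precision Bounds for Probabilistic Floating-Point Computations with Independent Operands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits an arithmetic expression needs in order to be accurate on most of its random inputs. We answer this for *read-once* expressions, which combine n distinct variables by +, −, × and ÷, assuming no overflow or underflow. If the inputs are independent and their logarithms have bounded Fisher information, then for every such expression the relative error exceeds ε with probability $O(n^{3/2}u/\varepsilon)$, where u is the unit roundoff. The bound holds to all orders in u, for all input scales, and despite cancellations and vanishing denominators. If the densities of the logarithms only have bounded variation, $n^{3/2}$ becomes $n^2$. Both bounds are attained, up to constants, under round-to-nearest. Unbiased rounding errors lower both exponents by one half, up to logarithms. Thus logarithmically many bits suffice, whereas one repeated variable can force linearly many.

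## 1 Introduction

Worst-case precision tuning [4] selects a floating-point format that is accurate on every admissible input. For random inputs this can be very wasteful. Constantinides, Dahlqvist, Rakamarić and Salvia [6] therefore proposed *probabilistic precision tuning*, where the developer also chooses a confidence level. In their GPS example, the required significand shrinks from 1022 bits to 22.

Their analysis treats one expression and one input distribution at a time. Is there a general law behind such savings? How does the precision needed for 99% confidence grow with the size of the expression? Can nested cancellations and divisions each cost a few bits, so that the total is linear?

We answer these questions for constant-free expressions without repeated variables, the basic case of what [6] calls *independent operands*. As an example, consider $(X_1-X_2)\div(X_3+X_4\times X_5)$ with normal inputs. Its relative error is unbounded, and each addition can amplify earlier errors by an arbitrarily large factor. In a deep expression one might expect these factors to compound exponentially. We show that they do not. Up to a constant, the worst case over all read-once expressions is already attained by a sum with one final cancellation.

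Our main bound is sound in the sense of [6]. Its only randomness comes from the inputs. Outside a small set of inputs it holds for *every* choice of rounding errors of size at most u, and no higher-order term is dropped.

Our contributions, all in the absence of overflow and underflow, are as follows.

(i) We give an explicit tail bound for the change in a rational function when its random inputs are rescaled adversarially (Theorem 1).

(ii) For read-once expressions with independent inputs, we determine the precision that guarantees relative error ε with confidence 1−η, for small η. It is
$$\tfrac32\log_2 n+\log_2\tfrac1{\varepsilon\eta}+O(1)$$
for inputs whose logarithms have bounded Fisher information. Under a bounded-variation assumption, 3/2 is replaced by 2 (Theorems 2 and 5).

(iii) We show that a model of unbiased rounding errors saves $\frac12\log_2 n$ bits, up to doubly logarithmic terms (Theorems 3 and 5). We also show that one repeated variable can make Ω(n) bits necessary (Proposition 1).

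(iv) We give a linear-time algorithm that bounds the error of an individual read-once expression by treating it as an electrical network (Theorem 4).

## 2 Overview Through an Application

Continued fractions arise in ladder circuits and tridiagonal elimination. For odd n and independent standard normal inputs, consider
$$X_1+X_2\div\bigl(X_3+X_4\div(X_5+\cdots+X_{n-1}\div X_n)\bigr).\tag{1}$$
Worst-case analysis gives no finite error bound. Truncating the inputs to a box around the origin does not help, because the denominators vanish inside the box.

Our approach rests on two observations. First, each rounding error has exactly the same effect as a small rescaling of some inputs. Second, the output is a fractional linear function of the scale factor, so it has at most one zero and one pole. The error is greatly amplified only if the input lies near one of these two points. This is unlikely, because the rescaling barely changes the input distribution.

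To quantify this, §5 attaches a *conductance* $C_v$ to each node v. A standard normal input has conductance 2. Sums connect their operands in parallel, while products and quotients connect them in series. In (1), every quotient has conductance below 2 and every sum has conductance below 4. Hence $\sum_v(1+\sqrt{C_v})<5.13n$, and Theorem 4 gives Table 1.

**Table 1.** Guarantees for (1), valid for all rounding errors of size at most u.

| n | Probability of relative error above ε | Sufficient p for ε = 10⁻³ at 99% |
|---|---|---|
| 101 | ≤ 2.5·10⁴ u/ε | 31 |
| 10,001 | ≤ 4.4·10⁶ u/ε | 38 |
| 1,000,001 | ≤ 6.3·10⁸ u/ε | 45 |

Double precision (p = 52) therefore meets this specification even with half a million nested divisions.

## 3 Preliminaries

### 3.1 Floating-Point Arithmetic

For a precision p ≥ 1, the floating-point numbers are 0 and $\pm2^e(1+k2^{-p})$ with $e\in\mathbb Z$ and $0\le k<2^p$. The exponent range is unbounded. The unit roundoff is $u=2^{-(p+1)}$.

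An *expression* is a binary tree with variables at its leaves and operations from {+, −, ×, ÷} at its internal nodes. It is *read-once* if no variable occurs twice. We write f for the rational function it defines, and |v| for the number of leaves in the subtree of a node v.

A *run* on input x is specified by errors $|\delta_v|\le u$, one per node. It computes
$$\hat v=(1+\delta_v)x_i\ \text{ at a leaf},\qquad \hat v=(1+\delta_v)(\hat a\ \mathrm{op}\ \hat b)\ \text{ at a node with children }a,b.$$
Evaluation with round-to-nearest is one particular run. Intermediate values may be infinite, as in IEEE 754. We identify +∞ with −∞, and treat 0÷0, ∞÷∞, 0×∞ and ∞±∞ as invalid results that propagate to the root.

Throughout, $0<\varepsilon\le\frac12$. A run *fails* unless it returns a real number $\hat f$ with $|\hat f-f(x)|\le\varepsilon|f(x)|$. Logarithms without a subscript are natural.

### 3.2 Probability Theory

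**Rescaling.** For ζ > 0 and $\psi\in\mathbb R^n$, write $\zeta^\psi x=(\zeta^{\psi_1}x_1,\dots,\zeta^{\psi_n}x_n)$. Let X be a random vector with a density, and let $g_t$ be the density of $e^{t\psi}X$. We measure its sensitivity to rescaling by
$$\Lambda(\psi)=\sup_{t>0}\ \|g_t-g_0\|_1/t .$$

**Regularity of an input.** For a real random variable with density g, put $q_\pm(y)=e^yg(\pm e^y)$. This is the joint density of its sign and the logarithm of its modulus. Let V be the sum of the total variations of $q_+$ and $q_-$. If both are locally absolutely continuous, the *scale Fisher information* is
$$J=\sum_\pm\int (q_\pm')^2/q_\pm .$$
Otherwise J = ∞. Both V and J are unchanged when the variable is multiplied by a nonzero constant.

The normal law $N(\mu,s^2)$ has $J=2+\mu^2/s^2$. Exponential and centred Laplace laws have J = 1, and Rayleigh laws have J = 4. The uniform law on [a,b] with 0 ≤ a < b has J = ∞ but V = 2b/(b−a).

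**Lemma 1.** *If the $X_i$ are independent, then*
$$\Lambda(\psi)\le\Big(\sum_i\psi_i^2J(X_i)\Big)^{1/2}\qquad\text{and}\qquad\Lambda(\psi)\le\sum_i|\psi_i|\,V(X_i).$$

**Input classes.** For A ≥ 1 we consider two classes of independent inputs, not necessarily identically distributed. Each has an exponent γ.

- *Smooth inputs* satisfy $J(X_i)\le A^2$ for all i. Here γ = 1/2.
- *Inputs of bounded variation* satisfy $V(X_i)\le A$ for all i. Here γ = 1.

In both cases Lemma 1 gives
$$\Lambda(\psi)\le Am^\gamma\quad\text{whenever }\psi\in\{0,\pm1\}^n\text{ has at most }m\text{ nonzero entries}.\tag{2}$$

## 4 Distribution of Forward Errors

We first study rescalings of the inputs of an arbitrary rational function, and then express roundoff errors as rescalings. Proofs are given in the Appendix.

### 4.1 Rescaling the Inputs of a Rational Function

Let P and Q be nonzero real polynomials. We say that (P,Q) has *degree at most d along ψ* if, for some β ∈ ℝ, every monomial $x^\alpha$ of P or Q satisfies $\langle\alpha,\psi\rangle-\beta\in\{0,1,\dots,d\}$.

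**Theorem 1.** *Let X have a density on $\mathbb R^n$, and let f = P/Q. For k = 1,…,K, suppose that (P,Q) has degree at most $d_k\ge1$ along $\psi_k$. Let $0<r_k<1$, and let $w_k$ be finite numbers with*
$$w_k\ge d_k^2r_k\bigl(1+d_k^2\Lambda(\psi_k)\bigr).$$
*Put $W=\sum_kw_k$. Outside an event of probability at most*
$$\frac8\varepsilon\sum_kw_k\log\Big(1+\frac{2W}{w_k}\Big)\ \le\ \frac{8W\log(1+2K)}{\varepsilon},\tag{3}$$
*every point $x'=\zeta_1^{\psi_1}\cdots\zeta_K^{\psi_K}X$ with all $|\zeta_k-1|\le r_k$ satisfies $Q(x')\ne0$ and $|f(x')-f(X)|\le\varepsilon|f(X)|$.*

The coordinates of X may be dependent. The bound involves neither the coefficients nor the total degree of f.

### 4.2 Roundoff Errors as Rescalings

Associate a numerator and a denominator $(P_v,Q_v)$ with each node by the rules below. For a read-once expression, also choose a weight $\lambda\in[0,1]$ at each product or quotient node, and define directions $\phi_v\in\mathbb R^n$.

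| Node v | $P_v$ | $Q_v$ | $\phi_v$ |
|---|---|---|---|
| $x_i$ | $x_i$ | 1 | the unit vector $e_i$ |
| a ± b | $P_aQ_b\pm P_bQ_a$ | $Q_aQ_b$ | $\phi_a+\phi_b$ |
| a × b | $P_aP_b$ | $Q_aQ_b$ | $\lambda\phi_a+(1-\lambda)\phi_b$ |
| a ÷ b | $P_aQ_b$ | $Q_aP_b$ | $\lambda\phi_a-(1-\lambda)\phi_b$ |

Let (P,Q) be the pair at the root.

**Lemma 2.** *For a read-once expression, P and Q are linearly independent, and (P,Q) has degree at most 1 along every $\phi_v$. Given a run on x, put*
$$x'=\prod_v(1+\delta_v)^{\phi_v}\,x.$$
*If $Q(x')\neq0$, the run returns f(x′).*

### 4.3 A Bound for All Read-Once Expressions

**Theorem 2.** *There is an absolute constant C such that, for every read-once expression with n inputs in either class of §3.2,*
$$\mathbb P[\text{some run fails}]\le C\,A\,n^{1+\gamma}\,\frac u\varepsilon .$$

Applying Theorem 1 directly to the directions $\phi_v$ would lose a factor log n. To avoid this, we write each $\phi_v$ as a telescoping sum over dyadic scales. Nearby nodes share most of their terms, and each term has degree at most 2.

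The same argument controls branch decisions. It also gives a *p-box*, that is, upper and lower bounds on the distribution function of the computed output.

**Corollary 1.** *In the setting of Theorem 2, put $\Delta=2CAn^{1+\gamma}u$ and fix t ∈ ℝ. With probability at least 1−Δ, every run returns a real number on the same side of t as f(X). In particular, $\bigl|\mathbb P[\hat f\le t]-\mathbb P[f(X)\le t]\bigr|\le\Delta$.*

Constants and repeated variables are harmless when they occur only as coefficients.

**Corollary 2.** *Allow the value of each node to be multiplied by one nonzero coefficient, with both the coefficient and the product rounded. The coefficients may be constant or random, and may repeat, provided that they are jointly independent of X. Then Theorem 2 holds with 4C in place of C.*

This covers, for example, Horner's rule for $\sum_iX_it^i$ at any fixed t ≠ 0.

### 4.4 Unbiased Rounding Errors

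Now let the errors be random, still with $|\delta_v|\le u$. Call them *unbiased* if, for some fixed ordering of the nodes,
$$\bigl|\mathbb E[\delta_v\mid\text{all earlier errors}]\bigr|\le2u^2 .$$
They may depend on X. This includes independent centred errors. It also includes stochastic rounding, with 2u in place of u [5].

**Theorem 3.** *There is an absolute constant C′ such that, in the setting of Theorem 2, a run with unbiased errors satisfies, for every 0 < η < 1,*
$$\mathbb P[\text{the run fails}]\le\eta+C'A\,n^{1/2+\gamma}\,\log^2(2n)\sqrt{\log(8n/\eta)}\ \frac u\varepsilon .$$

## 5 Algorithm

Theorem 2 ignores the shape of the expression. A bound adapted to the shape takes one bottom-up traversal and O(n) arithmetic operations. Compute
$$C_{x_i}=J(X_i),\qquad C_{a\pm b}=C_a+C_b,\qquad C_{a\times b}=C_{a\div b}=\frac{C_aC_b}{C_a+C_b}.$$
These are the rules for conductances in parallel and in series.

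**Theorem 4.** *For a read-once expression with n independent inputs of finite scale Fisher information,*
$$\mathbb P[\text{some run fails}]\le\frac{8u\log(4n)}\varepsilon\sum_v\bigl(1+\sqrt{C_v}\bigr).$$
*For independent inputs with finite $V(X_i)$, the same holds with $\sqrt{C_v}$ replaced by $V_v$, where $V_{x_i}=V(X_i)$, $V_{a\pm b}=V_a+V_b$ and $V_{a\times b}=V_{a\div b}=\min(V_a,V_b)$.*

To tune the precision, one takes the least p for which the right-hand side is at most η.

## 6 Sharpness

**Theorem 5.** *There is an absolute constant c > 0 such that the following holds for either input class and all n ≥ 3, A ≥ 12 and p ≥ 1.*

*(a) For some read-once expression with at most n inputs from the class, evaluation with round-to-nearest fails with probability at least $c\min(1,An^{1+\gamma}u/\varepsilon)$.*

*(b) For some such expression and inputs, and some independent centred errors, the run fails with probability at least $c\min(1,An^{1/2+\gamma}u/\varepsilon)$.*

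The expressions use only + and −. The input distributions depend on n, A and p. Part (b) concerns the model of §4.4, not stochastic rounding specifically.

Let p\* be the least precision at which round-to-nearest fails with probability at most η for all read-once expressions with at most n inputs from the class. Theorems 2 and 5(a) immediately determine it.

**Corollary 3.** *For n ≥ 3, A ≥ 12 and 0 < η < c,*
$$p^*=(1+\gamma)\log_2n+\log_2\frac A{\varepsilon\eta}+O(1),$$
*with an absolute implied constant.*

The restriction on repeated variables and additive constants cannot be dropped.

**Proposition 1.** *Let all variables be independent standard normals.*

*(a) If p ≤ m/4, round-to-nearest evaluation of $(Y+X_1\times\cdots\times X_m)-Y$ fails with probability tending to 1 as m → ∞. The same holds with the constant 1 in place of Y.*

*(b) Consider any constant-free expression with n leaves, repetitions allowed, in which no subexpression is identically zero. Precision $O(n/\eta)+\log_2(1/\varepsilon)$ ensures that, with probability at least 1−η, no run fails.*

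For normal inputs and fixed ε and η, allowing repetitions thus raises the worst case from O(log n) bits to Θ(n) bits.

## 7 Related Work

The question comes from [6]. The tools PAF [6], PrAn [14] and ProbTaylor [19] compute probabilistic bounds on the absolute error of a given expression. They handle repeated variables and use far more information about the input laws than we do, so they may be tighter on a small instance. They do not give bounds that are uniform over expressions, or lower bounds on the precision.

The closest technique is that of Cheung and Cucker [2,3]. They bound componentwise condition numbers of determinants and linear systems by varying one Gaussian entry at a time and taking a union bound. Carried over to read-once expressions and combined with the usual O(nu) backward error, that argument gives $n^3u/\varepsilon$, to first order in u. Theorem 1 builds on their one-variable idea. It allows joint rescalings and holds to all orders, and it leads to the optimal exponent 3/2. Other work on conditioning and precision for random data includes [1,7,15].

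Probabilistic models of rounding errors give square-root savings in many error bounds [5,9,11]. Sao et al. [16] study the second moment of the error for summation trees. Relative forward error bounds obtained from such analyses still contain a condition number. Theorem 3 includes its contribution, for all four operations.

Several of our ingredients are classical. Pushing errors back to inputs that are used once is standard backward error analysis [10], recently automated in [13]. The series rule in §5 has the form of Stam's inequality [17]. Lemma 5 is a version of a lemma of Stein and Weiss [18]. The marked nodes in the proof of Theorem 2 are the critical vertices of parallel tree contraction [8].

## 8 Conclusions and Future Work

We determined, up to an additive constant, the precision that guarantees accuracy with a given confidence for all read-once expressions, for two classes of independent inputs. It is logarithmic in the size of the expression, and its leading coefficient depends on the regularity of the input densities.

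Three questions remain. Our $n^2$ lower bound uses densities with narrow spikes, and we do not know whether uniform inputs obey the $n^{3/2}$ law. We also do not know whether any logarithm in Theorem 3 is necessary. Finally, it would be useful to characterize the expressions with repeated variables for which logarithmic precision suffices.

## References

1. P. Bürgisser, F. Cucker, M. Lotz. The probability that a slightly perturbed numerical analysis problem is difficult. *Math. Comp.* 77, 2008.
2. D. Cheung, F. Cucker. Componentwise condition numbers of random sparse matrices. *SIAM J. Matrix Anal. Appl.* 31, 2009.
3. D. Cheung, F. Cucker. Smoothed analysis of componentwise condition numbers for sparse matrices. arXiv:1302.6004.
4. W.-F. Chiang et al. Rigorous floating-point mixed-precision tuning. *POPL*, 2017.
5. M. Connolly, N. Higham, T. Mary. Stochastic rounding and its probabilistic backward error analysis. *SIAM J. Sci. Comput.* 43, 2021.
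6. G. Constantinides, F. Dahlqvist, Z. Rakamarić, R. Salvia. Rigorous roundoff error analysis of probabilistic floating-point computations. *CAV*, 2021. arXiv:2105.13217.
7. J. Demmel. The probability that a numerical analysis problem is difficult. *Math. Comp.* 50, 1988.
8. H. Gazit, G. Miller, S.-H. Teng. Optimal tree contraction in the EREW model. In *Concurrent Computations*, Plenum, 1988.
9. E. Hallman, I. Ipsen. Precision-aware deterministic and probabilistic error bounds for floating point summation. arXiv:2203.15928.
10. N. Higham. *Accuracy and Stability of Numerical Algorithms*. SIAM, 2002.
11. N. Higham, T. Mary. A new approach to probabilistic rounding error analysis. *SIAM J. Sci. Comput.* 41, 2019.
12. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
13. A. Kellison, L. Zielinski, D. Bindel, J. Hsu. Bean: a language for backward error analysis. *PLDI*, 2025.
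14. D. Lohar, M. Prokop, E. Darulova. Sound probabilistic numerical error analysis. *iFM*, 2019.
15. A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.* 28, 2006.
16. P. Sao et al. A second-moment theory for floating-point reduction trees. arXiv:2607.18758.
17. A. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control* 2, 1959.
18. E. Stein, N. Weiss. On the convergence of Poisson integrals. *Trans. Amer. Math. Soc.* 140, 1969.
19. Y. Tao, H. Fu, J. Chen, J.-B. Jeannin. Probabilistic floating-point round-off analysis via concentration inequalities. arXiv:2605.04232.
20. P. Wojtaszczyk. *Banach Spaces for Analysts*. Cambridge University Press, 1991.

## A Proofs

### Proofs for §3

**Proof of Lemma 1.** In the coordinates (sign, log-modulus), rescaling by $e^{t\psi}$ is translation by tψ. Translating a function of one variable by t changes it in $L^1$ by at most |t| times its total variation. Moving one coordinate at a time gives the second bound.

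For the first, let $q_i$ be the density of the i-th input in these coordinates, and let $q=\prod_i q_i$. By Cauchy–Schwarz, $q_i'$ is integrable, so its integral is zero. The scores $S_i=q_i'/q_i$ are therefore independent and centred, with variances $J(X_i)$. Hence
$$\|q(\cdot-t\psi)-q\|_1\le t\|\psi\cdot\nabla q\|_1=t\,\mathbb E\Big|\sum_i\psi_iS_i\Big|\le t\Big(\sum_i\psi_i^2J(X_i)\Big)^{1/2}.\qquad\square$$

### Proofs for §4.1

We need three lemmas.

**Lemma 3.** *Let E be a Borel set such that $\{t:e^{t\psi}x\in E\}$ has Lebesgue measure at most s for every x. If Λ(ψ) is finite, then $\mathbb P[X\in E]\le s\Lambda(\psi)/2$.*

*Proof.* The function $H(x)=\int_{-\infty}^0\mathbf 1_E(e^{t\psi}x)\,dt$ takes values in [0,s]. For τ > 0,
$$\int_0^\tau\mathbb P[e^{t\psi}X\in E]\,dt=\mathbb EH(e^{\tau\psi}X)-\mathbb EH(X)\le\frac s2\|g_\tau-g_0\|_1\le\frac{s\tau\Lambda(\psi)}2 .$$
The integrand tends to $\mathbb P[X\in E]$ as t → 0. Divide by τ and let τ → 0. □

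**Lemma 4.** *Let R be a polynomial of degree at most d with coefficients in a real normed space. There is a list of at most $d^2$ complex numbers $\xi_j$ such that, for all real h and all real z outside the list,*
$$\|R(z+h)-R(z)\|\le\|R(z)\|\Big(\prod_j\Big(1+\frac{|h|}{|z-\xi_j|}\Big)-1\Big).$$

*Proof.* The nonconstant coefficients span a space U of dimension at most d, which contains R(z+h)−R(z). By Auerbach's lemma [20], U has a basis of unit vectors whose coordinate functionals $\ell_i$ have norm 1. Thus $\|y\|\le\sum_i|\ell_i(y)|$ on U. Extend each $\ell_i$ to the whole space with norm 1, by the Hahn–Banach theorem.

The scalar polynomial $R_i=\ell_i\circ R$ is nonzero and has at most d roots $\xi_{ij}$, counted with multiplicity. Put $a_i=\prod_j(1+|h|/|z-\xi_{ij}|)$. Factoring $R_i$ gives
$$|R_i(z+h)-R_i(z)|\le|R_i(z)|(a_i-1)\le\|R(z)\|(a_i-1).$$
Sum over i and use $\sum_i(a_i-1)\le\prod_ia_i-1$. □

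**Lemma 5.** *Let $G_l\ge0$ be finitely many random variables with $\mathbb P[G_l>y]\le w_l/y$ for all y > 0, where $w_l>0$. Put $W'=\sum_l w_l$. Then, for b > 0,*
$$\mathbb P\Big[\sum_lG_l>2b\Big]\le\frac1b\sum_lw_l\log\Big(1+\frac{W'}{w_l}\Big).$$

*Proof.* Put $a_l=bw_l/W'$, so that $\sum_l a_l=b$. The event implies $\sum_l\min((G_l-a_l)_+,b)\ge b$. The l-th term has expectation at most $\int_{a_l}^{a_l+b}w_l\,dy/y=w_l\log(1+W'/w_l)$. Apply Markov's inequality. □

**Proof of Theorem 1.** Let $\beta_k$ be as in the definition of degree along $\psi_k$, and set
$$\tilde P(x,\zeta)=\prod_k\zeta_k^{-\beta_k}\cdot P\bigl(\zeta_1^{\psi_1}\cdots\zeta_K^{\psi_K}x\bigr).$$
This is a polynomial of degree at most $d_k$ in $\zeta_k$. Define $\tilde Q$ in the same way, so that $f(x')=\tilde P/\tilde Q$.

*Step 1: adding one direction at a time.* Let $B_k$ be the set of ζ with $|\zeta_j-1|\le r_j$ for j ≤ k and $\zeta_j=1$ for j > k. Put
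$$M_k(x)=\max_{B_k}|\tilde P(x,\cdot)|,\qquad E_k(x)=\max_{B_k}|\tilde P(x,\cdot)-P(x)|.$$
Let $D_k(x)$ be the largest absolute change in $\tilde P(x,\zeta)$, over $\zeta\in B_k$, caused by resetting $\zeta_k$ to 1. Define $G_k=\log(1+D_k/M_{k-1})$ where P ≠ 0, and $G_k=0$ elsewhere.

We have $E_0=0$, $E_k\le E_{k-1}+D_k$ and $M_{k-1}\le|P|+E_{k-1}$. Where P ≠ 0, it follows that $|P|+E_k\le(|P|+E_{k-1})e^{G_k}$. Therefore
$$E_K\le|P|\bigl(e^{G_1+\dots+G_K}-1\bigr).\tag{4}$$

*Step 2: the tail of $G_k$.* Fix x and k. Let R(z) be $\tilde P(x,\zeta_1,\dots,\zeta_{k-1},z,1,\dots,1)$, regarded as a continuous function on $B_{k-1}$ with the maximum norm. Replacing x by $e^{t\psi_k}x$ replaces R(z) by $e^{t\beta_k}R(e^tz)$.

Apply Lemma 4 with $z=e^t$ and $|h|\le r_ke^t$. For all but finitely many t,
$$G_k(e^{t\psi_k}x)\le\sum_j\frac{r_ke^t}{|e^t-\xi_j|}\le r_k\sum_j\Big(1+\frac1{|t-\log|\xi_j||}\Big).$$
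The second step uses $1/|1-e^{-y}|\le1+1/|y|$. The last fraction is read as 0 if $\xi_j=0$.

Let y > 0 and $Y=y/(d_k^2r_k)$. If Y > 1, the left-hand side can exceed y only when t is within 1/(Y−1) of one of at most $d_k^2$ points. Lemma 3 then gives $\mathbb P[G_k(X)>y]\le a/(Y-1)$, where $a=d_k^2\Lambda(\psi_k)$. For Y > 1+a this is at most (1+a)/Y. For smaller Y the bound (1+a)/Y is trivial. Hence
$$\mathbb P[G_k(X)>y]\le w_k/y\qquad(y>0).$$

*Step 3: summation.* Define K further variables in the same way from Q. Apply Lemma 5 to all 2K variables, with b = ε/4 and W′ = 2W. Outside an event whose probability is bounded by the left-hand side of (3), their sum is at most ε/2. Also P(X)Q(X) ≠ 0 almost surely.

By (4), we then have $\tilde P=P(X)(1+\theta_1)$ and $\tilde Q=Q(X)(1+\theta_2)$ throughout $B_K$, where
$$|\theta_1|+|\theta_2|\le e^{\varepsilon/2}-1\le\frac\varepsilon{1+\varepsilon}.$$
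Thus $\tilde Q\neq0$ and $|(1+\theta_1)/(1+\theta_2)-1|\le\varepsilon$. The inequality in (3) is Jensen's inequality with weights $w_k/W$. □

### Proofs for §4.2 and §4.3

**Proof of Lemma 2.** Call $\langle\alpha,\phi_v\rangle$ the *v-weight* of $x^\alpha$. We claim that $P_v$ and $Q_v$ are nonzero and that, for some $\beta_v$, all monomials of $Q_v$ have v-weight $\beta_v$ and all monomials of $P_v$ have v-weight $\beta_v+1$.

At a leaf take $\beta_v=0$. The children a and b of an internal node have disjoint variables, so the claim on weights follows by induction, with
$$\beta_{a\pm b}=\beta_a+\beta_b,\quad \beta_{a\times b}=\lambda\beta_a+(1-\lambda)\beta_b,\quad\beta_{a\div b}=\lambda\beta_a-(1-\lambda)(\beta_b+1).$$
The terms $P_aQ_b$ and $P_bQ_a$ cannot cancel, since their a-weights differ. This proves the claim. At the root it shows that P and Q are linearly independent.

The rules are bilinear in the children's pairs. Hence P and Q are linear combinations of $P_v$ and $Q_v$, with coefficients that are polynomials in the variables outside the subtree of v. This gives degree at most 1 along $\phi_v$.

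Finally, apply the same rules numerically, multiplying the first component by $1+\delta_v$ at each node. The resulting pair $(\hat P_v,\hat Q_v)$ has ratio $\hat v$, and equals (0,0) exactly when $\hat v$ is invalid. By the claim,
$$\bigl(zP_v(y),Q_v(y)\bigr)=z^{-\beta_v}\bigl(P_v(z^{\phi_v}y),Q_v(z^{\phi_v}y)\bigr)\qquad(z>0).$$
By induction, using bilinearity and disjointness of the variables, the pair at the root is a positive multiple of (P(x′),Q(x′)). □

**Proof of Theorem 2.** We may assume nu ≤ 1/4, since otherwise the bound exceeds 1 for C ≥ 2.

*Step 1: heavy paths.* At each internal node v choose a child h(v) with the most leaves. The edges from v to h(v) partition the tree into *heavy paths*. At products and quotients choose λ ∈ {0,1} so that all the weight goes to h(v).

Then $\phi_v=\pm\phi_{h(v)}+\chi_v$, where $\chi_v\in\{0,\pm1\}^n$ is supported on the leaves of the other child. Working up each heavy path, choose signs $s_v$ so that $\Phi_v=s_v\phi_v$ satisfies $\Phi_v=\Phi_{h(v)}+s_v\chi_v$. If v′ lies below v on a heavy path, then $\Phi_v-\Phi_{v'}$ lies in $\{0,\pm1\}^n$ and has at most |v|−|v′| nonzero entries.

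*Step 2: marked nodes.* Let m ≤ n be a power of two, and put $k(v)=\lfloor|v|/m\rfloor$. For |v| ≥ m, let $\pi_m(v)$ be the lowest node on the heavy path of v with the same value of k. Let $N_m$ be the image of $\pi_m$. Sizes along a path are distinct, so each node of $N_m$ has at most m preimages.

We claim that $|N_m|\le2n/m$. More precisely, the subtree of v contains at most 2k(v)−1 nodes of $N_m$ if k(v) ≥ 1, and none otherwise. This is clear for leaves. An internal node with children a and b has k(v) ≥ k(a)+k(b), and it belongs to $N_m$ only if k(v) exceeds both k(a) and k(b). For k(v) ≥ 1 there are three cases.

- If k(a) and k(b) are both positive, the count is at most 1+(2k(a)−1)+(2k(b)−1) ≤ 2k(v)−1.
- If only k(a) is positive, the count is at most 2k(a)−1, plus one if $v\in N_m$. In the latter case k(v) ≥ k(a)+1.
- If both vanish, the count is at most 1.

This proves the claim.

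*Step 3: telescoping.* For $a\in N_m$ define
$$\psi_{m,a}=\begin{cases}\Phi_a-\Phi_{\pi_{2m}(a)}&\text{if }|a|\ge2m,\\ \Phi_a&\text{otherwise.}\end{cases}$$
This vector lies in $\{0,\pm1\}^n$ and has fewer than 2m nonzero entries, so $\Lambda(\psi_{m,a})\le2Am^\gamma$ by (2). It is a signed sum of at most two directions $\phi_v$. By Lemma 2, (P,Q) has degree at most 2 along it.

We have $\pi_1(v)=v$. Also, $|\pi_m(v)|\ge2m$ exactly when |v| ≥ 2m, and then $\pi_{2m}(\pi_m(v))=\pi_{2m}(v)$. Hence $\Phi_v=\sum_{m\le|v|}\psi_{m,\pi_m(v)}$, where sums over m run over powers of two. The point x′ of Lemma 2 is therefore
$$x'=\prod_m\prod_{a\in N_m}\zeta_{m,a}^{\psi_{m,a}}\,x,\qquad\zeta_{m,a}=\prod_{v:\,\pi_m(v)=a}(1+\delta_v)^{s_v}.\tag{5}$$

*Step 4: summing the scales.* Each $\zeta_{m,a}$ has at most m factors, so $|\zeta_{m,a}-1|\le(1-u)^{-m}-1\le2mu$. In Theorem 1 we may take degree 2, radius 2mu and weight
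$$w_{m,a}=72Au\,m^{1+\gamma}\ \ge\ 4\cdot2mu\,(1+8Am^\gamma).$$
Then $W\le144Aun\sum_mm^\gamma\le492Au\,n^{1+\gamma}$, and $1+2W/w_{m,a}\le15(n/m)^2$. By Lemma 2 and the first bound in (3), the probability that some run fails is at most
$$\frac{1152\,Au\,n^{1+\gamma}}\varepsilon\sum_m\Big(\frac mn\Big)^{1/2}\log\frac{15n^2}{m^2}.$$
The sum is at most $\sum_{j\ge0}2^{-j/2}\log(60\cdot4^j)$, which is finite. □

**Proof of Corollary 1.** The polynomial P−tQ is nonzero by Lemma 2, and its monomials are among those of P and Q. The preceding proof therefore applies to the pair (P−tQ, Q) with ε = 1/2. Outside an event of probability Δ, every run satisfies $|\hat f-f(X)|\le\frac12|f(X)-t|$. Also f(X) ≠ t almost surely. □

**Proof of Corollary 2.** Condition on the coefficients. The three rounding factors at a node combine into one factor 1+δ with $|\delta|\le(1+u)^3-1\le4u$. Push the exact coefficients down the tree: to both children at a sum or difference, and to the first child at a product or quotient. This leaves a read-once expression in constant multiples of the inputs, which belong to the same class. Apply Theorem 2 with 4u in place of u. □

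### Proofs for §4.4 and §5

**Proof of Theorem 3.** Put L = log(8n/η). We may assume $u\sqrt{nL}\le1/8$, since otherwise the bound is trivial for large C′. We use the representation (5), which has at most 4n factors $\zeta_{m,a}$.

Since $|\log(1+\delta_v)-\delta_v|\le u^2$, each $\log\zeta_{m,a}$ is within $3mu^2$ of a sum of at most m martingale differences. Each difference lies in a predictable interval of length 2u. By the Azuma–Hoeffding inequality [12], such a sum exceeds t in modulus with probability at most $2\exp(-t^2/(2mu^2))$. So with probability at least 1−η, all the factors satisfy
$$|\log\zeta_{m,a}|\le u\sqrt{2mL}+3mu^2\le2u\sqrt{mL},$$
and hence $|\zeta_{m,a}-1|\le4u\sqrt{mL}$.

Apply Theorem 1 with these radii and with $w_{m,a}=144Au\sqrt L\,m^{1/2+\gamma}$. Then
$$W\le288Au\sqrt L\,n^{1/2+\gamma}\log_2(2n).$$
The second bound in (3) and a union bound finish the proof. Theorem 1 is uniform over all admissible ζ, so no independence between the errors and X is needed. □

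**Proof of Theorem 4.** At products and quotients choose $\lambda=C_b/(C_a+C_b)$. Then $\lambda^2C_a+(1-\lambda)^2C_b=C_aC_b/(C_a+C_b)$. By induction $\sum_i\phi_{v,i}^2J(X_i)=C_v$, so $\Lambda(\phi_v)\le\sqrt{C_v}$ by Lemma 1. Apply Lemma 2 and Theorem 1 with K = 2n−1, all degrees 1 and all radii u.

For the second statement, put all the weight on the child with the smaller value of $V_v$. Lemma 1 then gives $\Lambda(\phi_v)\le V_v$. □

### Proofs for §6

**Proof of Theorem 5.** Let $m=\min(\lfloor n/3\rfloor,2^p)$, so that mu ≤ 1/2, and put $\ell=26/(Am^\gamma)$. Let Θ have density $2\sin^2(\pi\theta)$ on [0,1]. Direct computation gives $J(e^{h\Theta})=4\pi^2/h^2$ and $V(e^{h\Theta})=4/h$. For 0 < h ≤ 1 we have $e^{h\Theta}\in[1,1+2h]$.

*Step 1: a concentrated sum.* We construct m positive i.i.d. inputs in the class whose sum S satisfies, for some μ > 0,
$$\mathbb P\bigl[\mu\le S\le\mu(1+\ell)\bigr]\ge1/3.\tag{6}$$

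For smooth inputs take $e^{h\Theta}$ with h = 2π/A. Each has variance at most $h^2$. By Chebyshev's inequality, $|S-\mathbb ES|\le2h\sqrt m$ with probability at least 3/4. Since S ≥ m, (6) holds with $\mu=\max(m,\mathbb ES-2h\sqrt m)$.

For bounded variation put h = 8/(Am). Let each input be $e^{h\Theta}$ with probability 1/m, and $2^\Theta h/(2m)$ otherwise. Then $V\le4/(mh)+4/\log2\le A$. With probability $(1-1/m)^{m-1}>1/3$, exactly one input is of the first kind. In that case S ∈ [1,1+3h], so (6) holds with μ = 1.

*Step 2: a cancellation.* Let T be an independent copy of S, and let b > 0. Split the interval in (6) into ⌊ℓ/b⌋+1 equal pieces. Bounding the probability that S and T fall in the same piece by Cauchy–Schwarz gives
$$\mathbb P\bigl[S\ge\mu,\ |S-T|<b\mu\bigr]\ge\tfrac1{18}\min(1,b/\ell).\tag{7}$$
Let $Y_1,\dots,Y_m$ be independent copies of $\sigma2^\Theta$, with σ > 0 chosen below. They belong to both classes because A ≥ 12. Consider the two expressions
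$$f_\pm=\bigl(\cdots((S\pm Y_1)\pm Y_2)\cdots\pm Y_m\bigr)-T,$$
where S and T are summed recursively. Each has 3m ≤ n inputs. Their exact values are D ± R, where D = S−T and $R=\sum_j Y_j\in[m\sigma,2m\sigma]$.

*Step 3: part (a).* Take σ = uμ/16 and b = mu/(16ε), and work on the event in (7). The computed sum satisfies $\hat S\ge(1-u)^mS\ge\mu/2$. Each rounded $Y_j$ is less than $4\sigma\le u\hat S/2$. Both floating-point neighbours of $\hat S$ are at distance at least $u\hat S$. So every $Y_j$ is absorbed, and the two expressions return the same number.

If neither evaluation failed, we would have
$$2R\le\varepsilon(|D+R|+|D-R|)=2\varepsilon\max(|D|,R).$$
This forces $|D|\ge R/\varepsilon\ge b\mu$, contrary to the event in (7). So one of the two expressions fails with probability at least
$$\frac1{36}\min\Big(1,\frac{Am^{1+\gamma}u}{416\,\varepsilon}\Big).$$
Either m ≥ n/5, or mu = 1/2 and the minimum is at least 12/416. Both cases give (a).

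*Step 4: part (b).* Use $f_+$ with σ = uμ/(16m) and $b=u\sqrt m/(16\varepsilon)$. Let the m additions of the $Y_j$ have independent errors $\delta_j=\pm u$ with fair signs, independent of the inputs. Let all other errors be zero.

By the Paley–Zygmund inequality and symmetry, $\sum_j\delta_j\le-u\sqrt m/2$ with probability at least 3/32. In that case $\prod_j(1+\delta_j)\le1-u\sqrt m/4$. Each $Y_j$ is multiplied by a factor between 0 and 2, and R ≤ uμ/8. If the event in (7) also holds, then
$$|\hat f-f_+|\ge\frac{u\mu\sqrt m}4-R\ge\frac{u\mu\sqrt m}8\ge\varepsilon(b\mu+R)>\varepsilon|f_+| .$$
So the run fails with probability at least $\frac1{192}\min\bigl(1,Am^{1/2+\gamma}u/(416\varepsilon)\bigr)$. We conclude as in (a), using 1/2+γ ≥ 1. □

**Proof of Proposition 1.** A standard normal Z has $\mathbb E\log|Z|=-0.635\ldots$.

(a) The computed product involves fewer than 2m rounding factors, each at most 5/4, and 2 log(5/4) < 0.45. By the law of large numbers, its modulus is at most $e^{-0.18m}$ with probability tending to 1. On the other hand, $u\ge2^{-m/4-1}\ge\frac12e^{-0.174m}$. So with probability tending to 1 the product is absorbed by the addition, and the result is 0. The exact value is almost surely nonzero.

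(b) The rules of §4.2 give nonzero integer polynomials P and Q of degree at most n. Expanded without collecting terms, each is a sum of at most $2^n$ signed products of leaves. Put $H=2^n\prod\max(1,|X_i|)$, with one factor for each leaf. Then |P|, |Q| ≤ H. In a run, each term is multiplied by at most 2n factors $1+\delta_v$, so P and Q change by at most $((1+u)^{2n}-1)H$.

By symmetry and unimodality, $\mathbb E\log|Z-\xi|\ge\mathbb E\log|Z|$ for every complex ξ. Factor P in one variable, pass to its leading coefficient, and repeat with the other variables. The final coefficient is a nonzero integer, so $\mathbb E\log|P(X)|\ge-0.64n$. Since $\mathbb E\log H\le1.5n$, we obtain $\mathbb E\log(H/|P|)\le3n$, and likewise for Q.

By Markov's inequality, both H/|P| and H/|Q| are at most $e^{6n/\eta}$ with probability at least 1−η. On this event no run fails provided that $((1+u)^{2n}-1)e^{6n/\eta}\le\varepsilon/3$. This holds at precision $O(n/\eta)+\log_2(1/\varepsilon)$. □
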